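# OPTIMAL RATES FOR VARIATIONAL INEQUALITIES WITH MONOTONE HÖLDER OPERATORS AND A PRIORI INFORMATION GIVEN BY PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We consider a variational inequality with a monotone Hölder operator in an infinite-dimensional Hilbert space. Some solution lies in a closed convex set that is accessible only through projections computed to a requested positive accuracy. For the class of sets whose Kolmogorov widths have a given majorant satisfying a doubling condition, we find, up to constant factors, the least worst-case residual attainable with N operator values and M projections. Only these oracle calls are counted. The upper bound is attained by a deterministic method, and the lower bound also holds for randomized methods. For power-law majorants, one method is optimal without knowing the rate of decay or the Hölder parameters.*

**Keywords:** *variational inequality, monotone operator, a priori information, Kolmogorov width, extragradient method, oracle complexity.*

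## INTRODUCTION

Equilibrium models and ill-posed equations often come with additional knowledge about the solution, such as smoothness, bounds, or shape. In the approach of Vasin and Eremin [1], this knowledge is encoded in the fixed point set $K$ of a quasi-nonexpansive operator $S$, which is applied after each step of a basic iteration. Denisov, Semenov, and Chabak [2] combined this device with a method of extragradient type [3–5]. They proved weak convergence to a solution in $K$ for monotone operators that need not be Lipschitz. Such theorems leave open whether the a priori information makes the problem cheaper to solve, and by how much.

If the operator is monotone and $L$-Lipschitz, and we only know that a solution has norm at most $R$, then the best residual after $N$ evaluations has order $LR/N$ [6, 7]. The recent method of [8] retains this order and also converges for merely continuous operators in finite dimension. Extragradient rates for Hölder operators are given in [9].

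Small feasible sets are known to permit faster methods. In fixed dimension this is the theory of cutting planes [10]. For nonsmooth convex minimization, Bullins, Guzmán, Martínez-Rubio, and Molina [11] bounded the complexity through the sequential fat-shattering dimension and obtained nearly optimal rates on $\ell_p$-balls and some Sobolev balls. Related problems on the $\ell_1$-ball, including problems with an operator oracle, are studied in [12]. These methods are designed for a set that is known in advance. In the setting of [1, 2], the method sees the set only through an operator, and this turns out to change the optimal rate.

We assume that the monotone operator is Hölder with constant $L$ and exponent $\nu\in(0,1]$, and that projections onto $K$ can be computed to any positive accuracy. Let the Kolmogorov widths satisfy $d_{n-1}(K)\le\varphi(n)$, where $\varphi$ obeys the doubling condition (4) below. We prove that the optimal worst-case residual on this class, after $N$ evaluations and $M$ projections, has order

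$$L\,R_*^{\nu}\,N^{-(1+\nu)/2},\qquad R_*=\min_{1\le n\le \min\{N,M\}}\sqrt n\,\varphi(n). \tag{1}$$

There are no logarithmic factors (Theorems 1 and 2).

For example, let $\nu=1$ and $\varphi(n)=Rn^{-\alpha}$. If $\alpha\le1/2$, no number of projections improves the order $1/N$. If $\alpha>1/2$ and $M\le N$, the optimal residual has order $LR/(NM^{\alpha-1/2})$. Thus projections can be exchanged for operator values until $M$ reaches $N$, and further projections do not improve the order. One method achieves this for all $\alpha$ and $\nu$ (Theorem 3).

Theorem 4 treats a weaker and a stronger form of access to $K$. For deterministic methods in the same example, the results are as follows.

| Access to $K$ | Optimal order of the residual |
|---|---|
| Arbitrary quasi-nonexpansive $S$ with $I-S$ demiclosed at zero | $N^{-1}$ |
| At least $N$ projections | $N^{-\max\{1,\ \alpha+1/2\}}$ |
| Complete description | $N^{-1-\alpha}$ |

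## PROBLEM STATEMENT

Throughout, $H$ is an infinite-dimensional real Hilbert space and $B$ is its closed unit ball. We write $P_Y$ for the metric projection onto $Y$ and $\mathcal N_C$ for the normal cone of $C$. The problem is

$$\text{find } x\in C:\quad (Ax,y-x)\ge0\quad\forall y\in C. \tag{2}$$

Put $\mathcal A=A+\mathcal N_C$ and

$$\operatorname{res}(x)=\operatorname{dist}(0,\mathcal Ax),\qquad \operatorname{res}_r(x)=\inf\{\operatorname{res}(z):\|z-x\|\le r\}.$$

The residual is $+\infty$ outside $C$ and equals $\|Ax\|$ when $C=H$. The Kolmogorov widths of a set $K$ are

$$d_n(K)=\inf_{\dim E\le n}\ \sup_{u\in K}\operatorname{dist}(u,E),\qquad n\ge0,$$

where $E$ runs over linear subspaces.

We impose the following conditions:

- the sets $C,K\subset H$ are closed and convex, and $K$ contains a solution of (2);
- the operator $A:H\to H$ is monotone and, for some $L>0$ and $\nu\in(0,1]$,
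$$\|Ax-Ay\|\le L\|x-y\|^\nu\quad\forall x,y\in H; \tag{3}$$
- a nonincreasing function $\varphi:[1,\infty)\to(0,\infty)$ and a number $b>0$ satisfy
$$\varphi(s)\le(t/s)^b\varphi(t)\quad(1\le s\le t), \tag{4}$$
$$d_{n-1}(K)\le\varphi(n)\quad(n=1,2,\dots). \tag{5}$$

We put $R=\varphi(1)$, so that $K\subset RB$. The letter $c$ denotes positive constants that depend only on $b$ and $\nu$.

A method knows $C$ and may perform any computation with $C$ and with the data already received. It learns about $A$ only by evaluating it. It learns about $K$ only from a *projection oracle*, that is, a map $\mathcal P$ with

$$\|\mathcal P(x,\eta)-P_Kx\|\le\eta\qquad(x\in H,\ \eta>0).$$

The method chooses both $x$ and $\eta$. An *instance* is a collection $(A,C,K,\mathcal P)$ as above. An *$(N,M)$-method* makes at most $N\ge1$ evaluations and $M\ge1$ projection calls. In a randomized method, the queries and the output depend measurably on a random seed and the previous answers. We write $N_0=\min\{N,M\}$.

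**Remark 1.** Let $K$ be the fixed point set of a quasi-nonexpansive operator $S$, so that $\|Sz-u\|\le\|z-u\|$ for $z\in H$, $u\in K$. Suppose that for every ball and every $\varepsilon>0$ we know $\theta>0$ such that $\|z-Sz\|\le\theta$ implies $\operatorname{dist}(z,K)\le\varepsilon$ on that ball. Then finitely many values of $S$ implement one oracle call, by the shrinking projection scheme of [13].

Indeed, let $z_k$ be the projection of $x$ onto the polyhedron $\{w:\|Sz_i-w\|\le\|z_i-w\|,\ i<k\}\supset K$, and let $d=\operatorname{dist}(x,K)$. Then $\|x-z_k\|\le d$ and

$$\tfrac14\|z_k-Sz_k\|^2\le\|z_{k+1}-z_k\|^2\le\|x-z_{k+1}\|^2-\|x-z_k\|^2 .$$

Hence $\|z_k-Sz_k\|\le\theta$ for some $k\le1+4d^2/\theta^2$. For this $k$ we have $\|z_k-P_Kx\|^2\le d^2-\|x-z_k\|^2\le2d\varepsilon$.

**Auxiliary Information.** We use four standard facts.

**(F1)** The operator $\mathcal A$ is maximal monotone with domain $C$. Therefore $I+\Lambda\mathcal A$ is surjective for every $\Lambda>0$ [14].

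**(F2)** Let continuous affine functions $\ell_1,\dots,\ell_t$ be such that the system $\ell_s\le0$, $s\le t$, has no solution in a nonempty bounded closed convex set. Then some convex combination of them is positive on that set. This follows by separating the compact convex image of the set in $\mathbb R^t$ from the nonpositive orthant.

**(F3)** For a log-concave probability density in finite dimension, each half-space containing the barycenter has probability at least $1/e$ [15, Lemma 5.12].

**(F4)** Centered jointly Gaussian variables satisfy $\mathsf P(|X_s|\le\rho\ \ \forall s\le t)\ge\prod_s\mathsf P(|X_s|\le\rho)$ [16].

The widths enter our upper bound through the next lemma. Determinant comparisons of this kind are used in the analysis of greedy reduced bases [17].

**LEMMA 1.** Assume (4) and (5), and put $\gamma=(2e)^{b+1/2}$. Let $a_1,\dots,a_k\in K+\tau B$, and let each $a_i$ be at distance at least $t$ from the linear span of its predecessors. Then $t\le\gamma(\varphi(k)+\tau)$.

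**Proof.** Let $s_1\ge\dots\ge s_k$ be the singular values of the operator $\mathbb R^k\to H$ with columns $a_i$. Their product equals the product of the successive distances, so it is at least $t^k$. For a subspace $E$ of dimension at most $l$ we have $\sum_{i>l}s_i^2\le\sum_j\operatorname{dist}(a_j,E)^2$. Taking $l=\lfloor i/2\rfloor$ gives

$$\tfrac i2\,s_i^2\le k(\varphi(l+1)+\tau)^2 .$$

Since $i/2\le l+1\le k$, condition (4) yields $s_i\le(2k/i)^{b+1/2}(\varphi(k)+\tau)$. Multiply these inequalities and use $k^k/k!\le e^k$. ■

## EXTRAGRADIENT STEPS AND CUTS

Let $h>0$. We call a continuous affine function $\ell$ an *$h$-cut* with weight $\pi\ge0$ and base point $y$ if

$$\ell(z)\le\pi\big[\,2Lh^{1+\nu}+(a,z-y)\,\big]\qquad\forall z\in C,\ a\in\mathcal Az. \tag{6}$$

A nonnegative combination $\sum\alpha_s\ell_s$ of $h$-cuts is an $h$-cut of weight $\sum\alpha_s\pi_s$. Its base point is the mean of the points $y_s$ with weights $\alpha_s\pi_s$, or any $y_s$ if the total weight is zero.

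A *step of length $h$ at $x$* produces the function $\ell(w)=(v,w-x)+h\|v\|$, where $v$ is defined as follows.

(i) If $\operatorname{dist}(x,C)\ge h$, put $v=x-P_Cx$, $\pi=0$, and $y=x$.

(ii) Otherwise, let $y$ minimize $(Ax,\cdot)$ on $C\cap(x+hB)$. The set $C$ meets the interior of this ball. Hence there is $\mu\ge0$ such that $\mu(x-y)-Ax\in\mathcal N_C(y)$, with $\mu=0$ unless $\|x-y\|=h$. Put
$$v=Ay-Ax+\mu(x-y)\in\mathcal Ay,\qquad\pi=1.$$

For $\mu>0$ we have $y=P_C(x-\mu^{-1}Ax)$. Thus (ii) is an extragradient step in Tseng's form [4], with the step size fixed by the displacement. It takes two evaluations and does not use $L$ or $\nu$. If $v=0$, then $y$ solves (2), and all the algorithms below stop and return $(y,0)$. We disregard this case from now on.

**LEMMA 2.** A step produces an $h$-cut with $\|y-x\|\le h$. If $\operatorname{res}_{h/2}(x)<\infty$, then case (ii) occurs and

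$$\|v\|\le4Lh^\nu+3\operatorname{res}_{h/2}(x). \tag{7}$$

**Proof.** In case (i), for $z\in C$ we have $\ell(z)=(v,z-P_Cx)+\|v\|(h-\|v\|)\le0$. In case (ii), inequality (3) gives

$$(v,x-y)\ge\mu h^2-Lh^{1+\nu},\qquad h\|v\|\le\mu h^2+Lh^{1+\nu}.$$

Hence $\ell(z)\le2Lh^{1+\nu}+(v,z-y)$, and (6) follows from the monotonicity of $\mathcal A$.

If $z\in C$ and $\|z-x\|\le h/2$, then case (ii) occurs, and

$$\tfrac h2\|v\|\le\ell(z)\le2Lh^{1+\nu}+\tfrac{3h}2\operatorname{res}(z).$$

This proves (7). ■

The first algorithm combines such steps into a cut that is positive on a larger ball.

**Algorithm 1**

**Initialization.** Take a ball $D=p+\varrho B$ and a number $h\in(0,\varrho]$. Put $x_1=p$.

**Iteration Step.** For $t=1,\dots,\lfloor\varrho^2/h^2\rfloor+1$, make a step of length $h$ at $x_t$, obtaining $v_t$ and $\ell_t$. Put $x_{t+1}=P_D(x_t-hv_t/\|v_t\|)$.

**Termination.** Return a convex combination of the functions $\ell_t$ that is positive on $D$.

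If $w\in D$ and $\ell_t(w)\le0$, then $\|x_{t+1}-w\|^2\le\|x_t-w\|^2-h^2$. This cannot hold at every iteration, so the required combination exists by (F2). It is an $h$-cut with base point in $D+hB$. The algorithm uses at most $4\varrho^2/h^2$ evaluations.

**LEMMA 3.** Let an $h$-cut $\ell$ with base point $y$ be positive on a set $D\supset z+\varrho B$, where $z\in C$ and $\varrho>0$. Put $\delta=2Lh^{1+\nu}$. Then, for every $r>0$,

$$\operatorname{res}_r(y)\le\Big(1+\frac{\operatorname{dist}(y,D)}r\Big)\frac{\delta+\operatorname{res}(z)\|z-y\|}{\varrho}+\frac\delta r .$$

**Proof.** Since $\ell(z)>0$, the weight is positive, and we may scale it to 1. Let $v$ be the gradient of $\ell$. Positivity on $z+\varrho B$ and (6) give

$$\varrho\|v\|\le\ell(z)\le\delta+\operatorname{res}(z)\|z-y\|.$$

We also have $\ell(y)\ge-\|v\|\operatorname{dist}(y,D)$. Therefore (6) implies

$$(v-a',z'-y)\le s:=\delta+\|v\|\operatorname{dist}(y,D)\qquad\forall z'\in C,\ a'\in\mathcal Az'.$$

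By (F1), we can choose this pair so that $z'+\Lambda a'=y+\Lambda v$ with $\Lambda=r^2/s$. Then $\|z'-y\|^2\le\Lambda s=r^2$ and $\|a'\|\le\|v\|+r/\Lambda=\|v\|+s/r$. Substituting the bound for $\|v\|$ completes the proof. ■

Next we pass from a point near which the residual is small to a point at which it is small.

**LEMMA 4.** Let $p\in H$, $0<h\le r$, $q=r/h$, and $\operatorname{res}_r(p)<\infty$. With at most $110q^2$ evaluations, and without knowing $L$ or $\nu$, one can find $y\in C$ and $v\in\mathcal Ay$ such that

$$\|v\|\le c\big(\operatorname{res}_r(p)+Lh^\nu/q\big).$$

**Proof.** Put $J=\lfloor q^{1/4}\rfloor$, $p_1=p$, $r_k=2^{1-k}r$, and $h_k=2^{-k}k^3h$. The numbers $\varepsilon_k=h_k/r_{k+1}=k^3/q$ satisfy $\sum_{k\le J}\varepsilon_k\le1$.

For $k=1,\dots,J$, apply Algorithm 1 with length $h_k$ to the ball $p_k+(k^2+1)r_kB$, and let $p_{k+1}$ be the base point of the resulting cut. Stage $k$ costs at most $64q^2/k^2$ evaluations.

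Write $\sigma_k=\operatorname{res}_{r_k}(p_k)$. Apply Lemma 3 with $z\in C\cap(p_k+r_kB)$, $\varrho=k^2r_k$, and radius $r_{k+1}$. Since $\|z-p_{k+1}\|\le(k^2+3)r_k$, we obtain

$$\sigma_{k+1}\le(1+\varepsilon_k)(1+3k^{-2})\,\sigma_k+4\varepsilon_kLh_k^\nu .$$

The product of the coefficients of $\sigma_k$ is bounded by an absolute constant. Moreover, $\sum_k\varepsilon_kh_k^\nu\le h^\nu q^{-1}\sum_kk^62^{-k\nu}$. Hence $\sigma_{J+1}\le c(\sigma_1+Lh^\nu/q)$.

Finally, make a step of length $2r_{J+1}=2^{1-J}qh$ at $p_{J+1}$ and return its pair $(y,v)$. The estimate follows from (7) and $(2^{1-J}q)^\nu\le c/q$. The total number of evaluations is at most $2+64q^2\sum_kk^{-2}\le110q^2$. ■

In particular, without any projections onto $K$ we can obtain

$$\operatorname{res}(y)\le cLR^\nu N^{-(1+\nu)/2} \tag{8}$$

from $N$ evaluations. For $N\ge110$, use Lemma 4 with $p=0$, $r=R$, and $q^2=N/110$. For smaller $N$, take the point $y$ of a step of length $2R$ at the origin. Finding this point needs one evaluation, and (7) applies.

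**Remark 2.** Combinations of cuts are accuracy certificates in the sense of [18]. The last argument in Lemma 3 is the Brøndsted–Rockafellar property of enlargements of monotone operators [19]. The shrinking balls in Lemma 4 play the role of recursive regularization [20].

## ALGORITHM WITH A PRIORI INFORMATION

By Lemma 3, it suffices to find a cut that is positive on a neighborhood $K+rB$ and has its base point close to that neighborhood. Finitely many projections cannot determine $K$. We therefore measure $K$ only in the directions needed to interpret the cuts that actually occur.

The parameters are $R$, $b$, an integer $n\ge1$, and real numbers $m\ge1$ and $\rho>0$. With $\gamma$ from Lemma 1, put

$$r=\rho\sqrt n,\qquad h=\rho/\sqrt m,\qquad\tau=\rho/(2\gamma).$$

For $\|f\|\le1$, call the oracle at the two points $\pm(R^2/\tau)f$ with accuracy $\tau$. Let $a(f)$ be the answer with the larger value of $|(f,\cdot)|$. The exact projections $p_\pm$ satisfy $\pm(f,w-p_\pm)\le\tau R^{-2}(p_\pm,w-p_\pm)\le\tau$ for $w\in K$. Since $2\tau\le\rho$, it follows that

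$$a(f)\in K+\tau B,\qquad\sup_{w\in K}|(f,w)|\le|(f,a(f))|+\rho. \tag{9}$$

We maintain a *frame*, which is a list of orthonormal vectors $f_i$ and numbers $\lambda_i$. Let $Q$ be the projector onto the orthogonal complement of the current vectors $f_i$, and let $V=\sum_i\log_2(\lambda_i/\rho)$. To *update the frame along a unit vector $g$*, proceed as follows.

**(U1)** Compute $a=a(Qg)$. If $|(Qg,a)|\le\rho$, the update is complete. Otherwise go to (U2).

**(U2)** Put $f=Qa/\|Qa\|$ and $\lambda=3\|Qa\|$. If $V+\log_2(\lambda/\rho)>5bn$, stop the whole algorithm and report *failure*. Otherwise compute $a'=a(f)$. If $|(f,a')|>2\|Qa\|$, replace $a$ by $a'$ and repeat (U2). If not, append $(f,\lambda)$ to the frame and return to (U1).

In (U2) we always have $\|Qa\|>\rho$. By (9), the frame satisfies

$$\lambda_i>3\rho,\qquad|(f_i,w)|\le\lambda_i\quad\forall w\in K, \tag{10}$$

and after a completed update

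$$|(g,Qw)|\le2\rho\quad\forall w\in K. \tag{11}$$

**Algorithm 2**

**Initialization.** Start with the empty frame and $x_1=0$.

**Iteration Step.** For $t=1,2,\dots$ perform the following operations.

1. Compute $p=\mathcal P(x_t,\eta_t)$ with $\eta_t=\rho^2/(\rho+R+\|x_t\|)$.
   - If $\|x_t-p\|>r+5\rho$, call the index $t$ *outer* and put $g_t=(x_t-p)/\|x_t-p\|$.
   - Otherwise call $t$ *inner*. Apply Algorithm 1 with length $h$ to $x_t+3\rho B$, obtaining a cut $\ell_t$. If $\ell_t$ is constant, terminate with $\ell=\ell_t$. If not, scale it so that its gradient $g_t$ has norm 1.

2. Update the frame along $g_t$. Let $E_t$ be the span of the frame vectors, let $P_t$ be the projector onto $E_t$, and let $Z_t=\operatorname{span}\{g_1,\dots,g_t\}$.

3. For $(\xi,z)\in E_t\times Z_t$ consider the system
$$(g_s,P_s\xi+z-x_s)+\rho\le0,\qquad s=1,\dots,t. \tag{12}$$
Suppose it has no solution in the set $\{|(f_i,\xi)|\le\lambda_i\ \forall i,\ \|z\|\le r\}$. Then use (F2) to choose weights $\alpha_s$ that make the combination of its left-hand sides positive on this set, and terminate with $\ell=\sum_{s\text{ inner}}\alpha_s\ell_s$.

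4. Let $\mu_t$ be the centered Gaussian measure on $E_t\times Z_t$ under which the coordinates $(f_i,\xi)$ and the vector $z$ are independent, with variances $\lambda_i^2$ and covariance $(\rho^2/4)I$, respectively. Put
$$W_t=\{(\xi,z):(g_s,P_s\xi+z-x_s)\le0,\ s\le t\}.$$
Let $(\bar\xi,\bar z)$ be the barycenter of $\mu_t$ restricted to $W_t$, and put $x_{t+1}=\bar\xi+\bar z$.

**Termination.** Apply Lemma 4, with the above $r$ and $h$, to the base point of $\ell$. Return the resulting pair $(y,v)$.

**Remark 3.** Operation 4 is a Gaussian version of the center of gravity method [10]. Each inequality keeps the projector $P_s$ of its own iteration, so enlarging the frame does not undo earlier progress. Estimate (11) bounds the error caused by this convention. The doubling test in (U2) resembles the construction of approximate barycentric spanners [21].

## CONVERGENCE RATE OF ALGORITHM 2

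We first bound the number of iterations. The only properties of the frame used here are that it is enlarged by appending vectors and that $\lambda_i\ge\rho$.

**LEMMA 5.** The barycenters in Algorithm 2 are well defined. If $(\xi^0,z^0)$ solves (12), then $t\le4\Gamma$, where

$$\Gamma=\sum_i\frac{(f_i,\xi^0)^2}{2\lambda_i^2}+\frac{2\|z^0\|^2}{\rho^2}+\sum_i\ln\frac{2\lambda_i}\rho .$$

**Proof.** The coordinates added at iteration $t$ are centered and independent of the old ones, and they do not occur in the first $t-1$ inequalities. Hence these inequalities define in $E_t\times Z_t$ a set with the same measure and barycenter as $W_{t-1}$. For $t=1$ this set is the whole space, with barycenter zero. The new inequality defines a half-space whose boundary passes through the barycenter. By (F3),

$$e^{-t}\le\mu_t(W_t)\le(1-1/e)^t .$$

The set $W_t$ contains $(\xi^0,z^0)+U$, where $U=\{(\xi,z):|(g_s,P_s\xi+z)|\le\rho,\ s\le t\}$. Since $U$ is symmetric, averaging the shifted Gaussian density over opposite points and using $\cosh\ge1$ gives

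$$\mu_t(W_t)\ge\exp\Big(-\sum_i\frac{(f_i,\xi^0)^2}{2\lambda_i^2}-\frac{2\|z^0\|^2}{\rho^2}\Big)\mu_t(U).$$

Let $\mu'$ be the centered Gaussian measure on $E_t\times Z_t$ with covariance $(\rho^2/4)I$. Comparing densities, we get $\mu_t(U)\ge\mu'(U)\prod_i\rho/(2\lambda_i)$. Under $\mu'$, each functional defining $U$ has variance at most $\rho^2/2$. A standard normal variable lies in $[-\sqrt2,\sqrt2]$ with probability greater than $0.84$, so (F4) gives $\mu'(U)\ge0.84^t$.

Thus $e^{-\Gamma}0.84^t\le(1-1/e)^t$. It remains to note that $\ln\big(0.84/(1-1/e)\big)>1/4$. ■

**LEMMA 6.** There is a constant $c_1=c_1(b)\ge1$ such that the following statements hold.

(a) Even if (5) is replaced by the weaker condition $K\subset RB$, Algorithm 2 makes at most $c_1n$ projection calls and $c_1nm$ evaluations. Unless it fails, it returns $v\in\mathcal Ay$ with

$$\|v\|\le cL\rho^\nu n^{-1/2}m^{-(1+\nu)/2}=cL(\rho\sqrt n)^\nu(nm)^{-(1+\nu)/2}. \tag{13}$$

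(b) If (4) and (5) hold and $\rho\ge4\gamma\varphi(n)$, the algorithm does not fail.

**Proof.** (a) We always have $V\le5bn$, and by (10) the frame has at most $V$ vectors. If operation 3 does not terminate the iterations, Lemma 5 applies with $\Gamma\le2n+2V$. So there are at most $8(1+5b)n+1$ iterations.

Operation (U1) is performed once per iteration and once more for each appended vector. Each repetition of (U2) more than doubles $\|Qa\|$, so its $j$th consecutive execution has $\lambda>2^j\rho$. In view of the failure test, (U2) is executed at most $5bn+1$ times in all. This bounds the number of projection calls. An inner iteration costs at most $36m$ evaluations, and the termination costs at most $110nm$.

Suppose that there is no failure. We show that $\ell$ is positive on $D=K+rB$. This is clear if $\ell$ is a constant cut from operation 1, so assume that the iterations end in operation 3.

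Let $w=u+z$ with $u\in K$ and $\|z\|\le r$. By (10), the pair $(P_tu,P_{Z_t}z)$ belongs to the set tested in operation 3. By (11), $(g_s,u)\ge(g_s,P_su)-2\rho$. Consequently,

$$\sum_{s\le t}\alpha_s\big[(g_s,w-x_s)+3\rho\big]>0\qquad\forall w\in D. \tag{14}$$

Let $s$ be an outer index, and let $p$ be the corresponding answer of the oracle. For $u\in K$,

$$(x_s-p,u-x_s)\le-\|x_s-P_Kx_s\|^2+\eta_s(R+\|x_s\|)\le-\|x_s-p\|^2+2\eta_s\|x_s-p\|+\eta_s(R+\|x_s\|).$$

Dividing by $\|x_s-p\|>r+5\rho$ and using the choice of $\eta_s$, we get $(g_s,u-x_s)\le-r-3\rho$. Thus the outer terms of (14) are nonpositive.

For an inner index $s$, positivity of $\ell_s$ on $x_s+3\rho B$ gives $\ell_s(w)\ge(g_s,w-x_s)+3\rho$. Therefore $\ell>0$ on $D$.

An inner point $x_s$ lies in $K+(r+6\rho)B$, and the base point of $\ell_s$ is within $4\rho$ of it. By convexity, the base point $\bar y$ of $\ell$ satisfies $\operatorname{dist}(\bar y,D)\le10\rho\le10r$. Apply Lemma 3 with $\varrho=r$, taking for $z$ a solution of (2) in $K$. We obtain $\operatorname{res}_r(\bar y)\le24Lh^{1+\nu}/r$. Lemma 4 with $q=\sqrt{nm}$ now gives (13).

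(b) Consider any execution of the failure test. List the points $a$ that produced the frame vectors, followed by the current point $a$. Their distances from the spans of their predecessors are the numbers $\lambda_i/3$ and $\lambda/3$, all of which exceed $\rho$.

For $j\ge0$, let $k_j$ be the number of these distances that are at least $2^j\rho$. If $k_j\ge1$, Lemma 1 applied to the corresponding subsequence gives $2^j\rho\le\gamma\varphi(k_j)+\rho/2$. Hence $\varphi(k_j)\ge2^{j+1}\varphi(n)$. It follows that $k_j<n$ and, by (4), that $k_j\le2^{-(j+1)/b}n$. Therefore

$$V+\log_2(\lambda/\rho)\le3\sum_{j\ge0}k_j\le\frac{3n}{2^{1/b}-1}\le5bn,$$

and failure is not reported. ■

We can now prove the upper bound in (1).

**THEOREM 1.** Let $\varphi$ satisfy (4). For all $N,M\ge1$ there is a deterministic $(N,M)$-method, independent of $L$ and $\nu$, whose output on every instance satisfies

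$$\operatorname{res}(y)\le cLR_*^\nu N^{-(1+\nu)/2}.$$

**Proof.** Let the integer $n_*\le N_0$ attain the minimum in (1). If $n_*<c_1$, then $R\le c_1^bR_*$ by (4), and (8) suffices.

Otherwise run Algorithm 2 with

$$n=\lfloor n_*/c_1\rfloor,\qquad m=N/(c_1n),\qquad\rho=4\gamma\varphi(n).$$

By Lemma 6, it respects both budgets and does not fail. Since $n_*/(2c_1)\le n\le n_*$, condition (4) gives $\rho\sqrt n\le cR_*$. The result follows from (13). ■

## LOWER BOUND FOR ARBITRARY METHODS

We follow the general scheme of chain constructions [10, 22], in which a query uncovers only the next hidden direction. Here the hard operator must be Hölder on the whole space, and the set must be small without its projection disclosing the chain.

Fix $h>0$ and an integer $T\ge1$. For $y\in\mathbb R^T$ define

$$\theta=\big(\max_iy_i-h\big)_+,\qquad s_0=0,\qquad s_i=\big(\max_{l\le i}y_l-\theta\big)_+,\qquad G_i(y)=s_i-s_{i-1}.$$

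Then $G_i\ge0$ and $\sum_iG_i=s_T=\min\{h,(\max_iy_i)_+\}$.

**LEMMA 7.** The map $G$ is monotone, and $\|G(y)-G(y')\|\le2h^{1-\nu}\|y-y'\|^\nu$.

**Proof.** We have $y_i\le s_i+\theta$, with equality when $G_i>0$. Mark the quantities associated with $y'$ by primes. Then

$$(G-G',y-y')\ge\sum_i(G_i-G_i')(s_i-s_i')+(s_T-s_T')(\theta-\theta').$$

The last term is nonnegative, since $s_T$ and $\theta$ are nondecreasing functions of $\max_iy_i$. The sum equals $\frac12\|G-G'\|^2+\frac12(s_T-s_T')^2$. Hence $G$ is monotone and 2-Lipschitz. Since $\|G\|\le h$, we get $\|G-G'\|\le2\min\{h,\|y-y'\|\}$, which implies the claim. ■

For orthonormal vectors $e_1,\dots,e_T$, put

$$y_i(x)=h(2-i/T)-(e_i,x),\qquad Ax=-\tfrac12Lh^{\nu-1}\sum_{i\le T}G_i(y(x))\,e_i. \tag{15}$$

By Lemma 7, $A$ is monotone and satisfies (3). Let $A_j$ be the operator constructed in the same way from the functions $y_1,\dots,y_j$ alone. We need three properties.

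**(A1)** If $(e_i,u)=2h$ for all $i$, then $Au=0$, because all $y_i(u)$ are negative.

**(A2)** Let $j<T$ and $|(e_i,x)|\le h/(2T)$ for all $i>j$. Then $y_i(x)\le y_{j+1}(x)$ for $i>j$, so $Ax=A_{j+1}x$.

**(A3)** If $|(e_T,x)|\le h/2$, then $s_T\ge h/2$, so $\|Ax\|\ge Lh^\nu/(4\sqrt T)$.

**THEOREM 2.** Let $\varphi$ satisfy (4), $L>0$, and $\nu\in(0,1]$. For every randomized $(N,M)$-method there is an instance with $C=H$ on which, with probability at least $1/2$, the output satisfies

$$\operatorname{res}(y)\ge c^{-1}LR_*^\nu N^{-(1+\nu)/2}.$$

For deterministic methods, the bound remains valid when exact projections ($\eta=0$) are allowed.

**Proof.** Put

$$m=\lceil N/N_0\rceil,\qquad J=3N_0,\qquad T=Jm,\qquad h=3^{-b}R_*/\sqrt{8T}.$$

Then $3N\le T\le6N$ and $M(m-1)\le N$. For orthonormal vectors $e_1,\dots,e_T$, to be chosen below, define $A$ by (15) and put

$$p_i=2h\sum_{l\le im}e_l,\qquad K_i=\operatorname{conv}\{p_0,\dots,p_i\},\qquad K=K_J .$$

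By (A1), the point $p_J\in K$ is a solution.

Let us check (5). For $n>J$ we have $d_{n-1}(K)=0$. For $n\le J$, put $k=\lceil J/n\rceil\le2J/n$ and take the span of those points $p_k,p_{2k},\dots,p_{(n-1)k}$ whose indices do not exceed $J$. Every vertex of $K$ is within $2h\sqrt{km}$ of this subspace. Hence

$$d_{n-1}(K)\le2h\sqrt{2T/n}=3^{-b}R_*/\sqrt n\le\varphi(n).$$

The last inequality follows from the definition of $R_*$ when $n\le N_0$, and from that definition and (4) when $N_0<n\le3N_0$.

Next we define the oracle. For a multiple $j\le T$ of $m$, put $\mathcal P_j(x,\eta)=P_{K_i}x$, where $i\ge0$ is the least integer such that

$$|(e_l,x)|\le\eta/T\quad\text{for all } l \text{ with } im<l\le j .$$

We claim that $\mathcal P=\mathcal P_T$ is a projection oracle for $K$. Let $\Pi$ be the projector onto the orthogonal complement of $\{e_l:l>im\}$. Then $\|x-\Pi x\|\le\eta$ and $\Pi K=K_i\subset K$. Consequently $P_K\Pi x=P_{K_i}\Pi x=P_{K_i}x$. The claim follows because $P_K$ is nonexpansive.

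Now run the method against the following simulator, which keeps a counter $j$ that is initially zero.

- At an evaluation, it increases $j$ by one and answers with $A_j$.
- At a projection call, it replaces $j$ by $m\lceil j/m\rceil$ and answers with $\mathcal P_j$.

The counter never exceeds $N+M(m-1)\le2N<T$. We regard the output as a final, unanswered query.

The queries issued while the counter is less than $l$ depend only on the seed and on $e_1,\dots,e_{l-1}$. For each seed there are finitely many of them, and an orthonormal sequence converges weakly to zero. We can therefore choose, successively for $l=1,\dots,T$, a nonrandom unit vector $e_l\perp e_1,\dots,e_{l-1}$ with the following property. With probability at least $1-1/(2T)$, all those queries satisfy $|(e_l,x)|\le h/(2T)$, and the projection queries among them also satisfy $|(e_l,x)|\le\eta/T$.

With probability at least $1/2$, these $T$ events occur together. In that case (A2) and the definition of $\mathcal P_j$ show that every answer of the simulator coincides with the answer of $A$ or $\mathcal P$. So the simulated run is the actual run on our instance. Its output satisfies (A3), and hence

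$$\operatorname{res}(y)\ge\frac{Lh^\nu}{4\sqrt T}\ge c^{-1}LR_*^\nu N^{-(1+\nu)/2}.$$

For a deterministic method, choose $e_l$ exactly orthogonal to the queries in question. The same argument then permits $\eta=0$. ■

**Remark 4.** Up to scaling and isometry, the hard set consists of the nonincreasing functions $[0,1]\to[0,1]$ that are constant on $J$ equal intervals, with the $L_2$ norm. Thus the obstruction is a shape constraint of the kind commonly used as a priori information.

## VARIANT OF ALGORITHM 2 FOR UNKNOWN WIDTHS

The method of Theorem 1 uses $\varphi$ to choose its parameters. A failure of Algorithm 2 shows that $\rho$ was too small, and this lets us adjust $\rho$ during the computation.

**Algorithm 3**

**Initialization.** Take $N$, $M$, and $R$. If $N<220$, return the point from (8). Otherwise compute a pair $(y,v)$ by Lemma 4 with $p=0$, $r=R$, and $q^2=N/220$. Put $m=N/N_0$.

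**Iteration Step.** For each integer $\beta\ge1$, put $\rho_0=4(2e)^{\beta+1/2}R$. For $j=0,1,\dots$, as long as $c_1(\beta)2^{j+1}\le2^{-\beta-1}N_0$, run Algorithm 2 with $\beta$ in place of $b$, $n=2^j$, and $\rho=\rho_j$. Put $\rho_{j+1}=2^\beta\rho_j$ after a failure and $\rho_{j+1}=2^{-\beta}\rho_j$ otherwise.

**Termination.** Among all the pairs $(y,v)$ obtained, return one with the least $\|v\|$.

Only finitely many values of $\beta$ give rise to runs. By Lemma 6(a), the runs for a given $\beta$ use at most the fraction $2^{-\beta-1}$ of each budget. The initialization uses at most $N/2$ evaluations when $N\ge220$. So Algorithm 3 is an $(N,M)$-method.

**THEOREM 3.** Let $\varphi$ satisfy (4) and $\varphi(1)=R$. On every instance, the output of Algorithm 3 satisfies

$$\operatorname{res}(y)\le cL\,\min\{R,\sqrt{N_0}\,\varphi(N_0)\}^\nu\,N^{-(1+\nu)/2}.$$

Thus it has the optimal order (1) whenever $\sqrt t\,\varphi(t)$ is monotone, in particular for all majorants $\varphi(t)=Rt^{-\alpha}$, $\alpha\ge0$.

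**Proof.** The initialization gives the bound with $R$. Fix $\beta=\lceil\max\{b,1/(2\nu)\}\rceil$ and $\gamma=(2e)^{\beta+1/2}$. Condition (4) also holds with $\beta$ in place of $b$. If there are no runs for this $\beta$, then $N_0\le c$, so $R\le c\varphi(N_0)$ and we are done.

Otherwise let $J$ be the index of the last run, so that $N_0/c\le2^J\le N_0$. By Lemma 6(b), run 0 does not fail, and a failure of run $j$ implies $\rho_j<4\gamma\varphi(2^j)$. Since $\varphi(2^j)\le2^\beta\varphi(2^{j+1})$, induction gives

$$\rho_j\le4^{\beta+1}\gamma\,\varphi(2^j),\qquad j\le J .$$

Let $i$ be the last run without failure. The update rule gives $\rho_i\le2^{\beta(2-J+i)}\rho_J$. As $\beta\nu\ge1/2$, we have

$$\rho_i^\nu2^{-i/2}\le4^\beta\rho_J^\nu2^{-J/2}\le c\,\varphi(N_0)^\nu N_0^{-1/2}.$$

It remains to substitute this estimate and $m=N/N_0$ in (13). ■

## OTHER FORMS OF A PRIORI INFORMATION

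We finish by comparing projections with two other ways of specifying $K$. The first is the one assumed in [2]: the operator $S$ is quasi-nonexpansive and $I-S$ is demiclosed at zero. The latter means that $x_k\rightharpoonup x$ and $x_k-Sx_k\to0$ imply $Sx=x$. The second is a complete description of $K$, as in [11, 12].

**THEOREM 4.** Under conditions (3)–(5), the optimal worst-case residual of deterministic methods with $N$ evaluations has the following order.

(a) It is $LR^\nu N^{-(1+\nu)/2}$ if $K$ is accessible only through an arbitrary quasi-nonexpansive operator $S$ with fixed point set $K$ and with $I-S$ demiclosed at zero. This holds for every finite budget of calls to $S$, and even if $K$ is a single point.

(b) It is $L\varphi(N)^\nu N^{-(1+\nu)/2}$ if the method is given the set $K$ itself.

**Proof.** (a) The upper bound is (8). For the lower bound, use (15) with $C=H$, $T=N+1$, and $h=R/(3\sqrt T)$. We construct one orthonormal system, consisting of vectors $e_l$ and $f_i$, during the run.

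At the $l$th evaluation, choose $e_l$ orthogonal to all queries made so far, including the current one, and answer with $A_l$. Choose the remaining vectors $e_l$ orthogonal to all queries and to the output. At the $i$th distinct query $z_i$ to $S$, choose $f_i\perp z_i$ and answer $Sz_i=z_i+2^{-i}hf_i$.

After the run, put $u=2h\sum_le_l+h\sum_i2^{-i}f_i$, and set $Sz=u$ at all points other than the $z_i$. Then $\|u\|\le R$, $Au=0$, and

$$\|Sz_i-u\|^2=\|z_i-u\|^2-4^{-i}h^2 .$$

So $S$ is quasi-nonexpansive with fixed point set $\{u\}$, which satisfies (5). If $x_k-Sx_k\to0$, then $x_k$ eventually avoids the finite set $\{z_i\}$, and therefore $x_k\to u$. This proves demiclosedness. The lower bound follows from (A2) and (A3).

(b) For the lower bound, let $C=H$ and $T=N+1$, and let $K$ be the centered ball of radius $\varphi(2T)$ in a subspace of dimension $2T$. Put $h=\varphi(2T)/(2\sqrt T)$. Regard the output as the last query. Choose $e_l$ in this subspace, orthogonal to the first $l$ queries and to $e_1,\dots,e_{l-1}$, and answer the $l$th evaluation with $A_l$. Then $2h\sum_le_l\in K$, and (A1)–(A3) together with (4) give the bound.

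For the upper bound, let $n=2^J$, $\rho=\varphi(n)/\sqrt n$, and $m=1$, so that $r=\varphi(n)$. For $0\le j\le J$, choose a subspace $F_j$ of dimension less than $2^j$ with $K\subset F_j+2\varphi(2^j)B$. Put $Y_j=F_0+\dots+F_j$, and let $P$ be the projector onto $Y_J$.

Form a frame from orthonormal bases of the spaces $Y_j\ominus Y_{j-1}$, $1\le j\le J$. To each vector of the $j$th basis assign $\lambda=2^{-j/2}\varphi(2^{j-1})\ge\rho$. The component of a point $u\in K$ in $Y_j\ominus Y_{j-1}$ has norm at most $2\varphi(2^{j-1})$. Hence

$$\|u-Pu\|\le2r,\qquad\sum_i\frac{(f_i,u)^2}{\lambda_i^2}\le8n,\qquad\sum_i\ln\frac{2\lambda_i}\rho\le c\sum_{j\le J}2^j(J-j+1)\le cn .$$

Run Algorithm 2 with this fixed frame and without updates, testing system (12) on the set $\{\xi\in PK,\ \|z\|\le3r\}$. By Lemma 5, it stops after at most $cn$ iterations. Every $w\in K+rB$ has the form $\xi+z$ with $\xi\in PK$ and $\|z\|\le3r$, so (14) holds. The rest of the proof of Lemma 6(a) is unchanged.

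We thus obtain the residual $cL\varphi(n)^\nu n^{-(1+\nu)/2}$ from at most $cn$ evaluations. Take the largest power of two $n$ allowed by the budget and use (4). If there is none, then $N\le c$ and (8) suffices. ■

## CONCLUSIONS

We have determined how much a priori information is worth for variational inequalities with monotone Hölder operators when it is supplied through projections. On classes of sets defined by a doubling majorant $\varphi$ of the Kolmogorov widths, its effect is to replace the radius in the optimal rate by $\min_{n\le\min\{N,M\}}\sqrt n\,\varphi(n)$. For power-law majorants, this rate is attained without knowledge of the decay exponent or the Hölder parameters. A quasi-nonexpansive operator with a known error bound can supply the projections, whereas demiclosedness alone gives deterministic methods no gain. If $\sqrt t\,\varphi(t)$ is nonincreasing and $M\ge N$, a complete description of the set reduces the optimal deterministic residual by a further factor of order $N^{\nu/2}$.

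The bounds concern the worst case over a class of sets, and they count only oracle calls. We have not estimated the arithmetic cost of the barycenters or of the operations with $C$. Theorem 2 also leaves open whether randomized methods can benefit from exact projections.
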